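# HIGHER-ORDER OPTIMALITY CONDITIONS FOR POLYNOMIAL PERTURBATIONS OF THE DIRICHLET INTEGRAL: FINITE TERMINATION AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding whether $u=0$ is a local minimizer of $\int_D(|\nabla u|^2+P(x,u,\nabla u))\,dx$. Here $D$ is the unit disc, and $u$ has $m$ components, some vanishing on the boundary and the others free. The polynomial $P$ has degree at most $d$, and each of its terms has degree at least three in $(u,\nabla u)$. We show that the necessary optimality condition of any given order can be checked by an algorithm when $P$ has rational coefficients. There is a finite order $N(m,d)$, independent of the coefficients, at which this condition becomes sufficient for a weak local minimum. Our main result is that $N(m,6)$ eventually exceeds every computable function of $m$, and that no algorithm decides local minimality for $P$ with integer coefficients. Undecidability holds for $d=6$ with $m$ unbounded, and for one fixed $m$ with $d$ unbounded. We apply the construction to Łojasiewicz–Simon exponents and to a nonlinear Tchebycheff approximation problem.

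## 1. Introduction

When the second variation at a stationary point is nonnegative but degenerate, one turns to conditions of higher order. Hoffmann and Kornstaedt [8] and Furukawa and Yoshinaga [7] gave a necessary condition of every order for abstract programming problems. Their theory raises two questions. Does the sequence of conditions characterize local optimality? If so, how far must one go in the sequence?

For a polynomial in finitely many variables the answers are satisfactory. The sequence is complete by the curve selection lemma. Local minimality is computationally hard [12], but it is decidable by Tarski's theorem [18], and the required order can be computed. The theory of [7], however, is designed for Banach spaces. In this paper we answer both questions for one of the simplest regular classes of problems in the calculus of variations.

Let $D$ be the open unit disc in $\mathbb R^2$, let $0\le p\le m$, and let
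$$X=\{u\in C^1(\overline D;\mathbb R^m)\mid u_1=\dots=u_p=0\text{ on }\partial D\}.$$
A real polynomial $P(x,u,\xi)$ on $\mathbb R^2\times\mathbb R^m\times\mathbb R^{2m}$ is called *admissible* if each of its monomials has degree at least three in $(u,\xi)$. Our problem is
$$\text{minimize}\quad J(u)=\int_D\big(|\nabla u|^2+P(x,u,\nabla u)\big)\,dx\quad\text{subject to}\quad u\in X. \tag{1.1}$$
The point $0$ is stationary and satisfies the strict Legendre condition. The quadratic part of $J$ is always the Dirichlet integral, which degenerates only on the constant functions. We call $0$ a *weak* local minimizer if $J(u)\ge0$ whenever $\|u\|_{C^1}$ is small, and a *strong* one if $J(u)\ge0$ whenever $\|u\|_\infty$ is small.

The first question has an affirmative answer. If $P$ has total degree at most $d$, then the condition of a certain finite order $N(m,d)$ is necessary and sufficient for a weak local minimum (Theorem 3.1). Each single condition can be written down effectively in terms of the coefficients of $P$ (Proposition 2.2).

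The second question has no effective answer, and this is our main result. No algorithm decides, for $P$ with integer coefficients, whether $0$ is a local minimizer of (1.1), in either sense (Theorem 5.2). The order $N(m,6)$ is bounded below by a busy beaver function (Theorem 5.3). Thus a finite algebraic criterion exists for every $m$ and $d$, but there is no general method for finding it. Our examples have several unknown functions and use both kinds of boundary condition.

Undecidable problems for differential equations are known from the work of Adler [1] and of Denef and Lipshitz [5]; see the survey [15]. Hilbert's tenth problem also gives variational examples at once. For an integer polynomial $q$, the form $\int(|q(-i\nabla)u|^2-\frac12|u|^2)$ on a torus is nonnegative if and only if $q$ has no integer zero. These examples need many independent variables and derivatives of high order, and they become decidable when $q$ is elliptic. Korda [9] has recently proved that Lyapunov stability of polynomial vector fields is undecidable. That result concerns finite-dimensional spaces, where minimality of polynomials is decidable. In (1.1) there are two independent variables, the linearized problem is explicit, and each order is decidable. The only obstruction is the length of the sequence of conditions.

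Sections 2 and 3 apply known tools, namely the Lyapunov–Schmidt reduction and subanalytic geometry. The main construction is in Sections 4 and 5. It starts from the known shift structure of the Beurling transform on polyanalytic function spaces [14], [20]. We show that on the disc this shift, together with complex conjugation and multiplication by $z$, carries out the instructions of a two-counter machine exactly. Storing a whole computation in one state of low energy is an idea familiar from quantum lattice models; see [3]. Section 6 contains the applications.

## 2. Higher-order Necessary Conditions and Their Reduction

In this section we state the conditions of [7] for an analytic functional, and we reduce them for (1.1) to finitely many variables. The symbol $\|\cdot\|$ without a subscript denotes the norm of $L^2(D)$.

**DEFINITION 2.1.** Let $f$ be a real analytic function near the origin of a Banach space, with $f(0)=0$. We say that $f$ satisfies $(C_n)$ if the following holds for all vectors $v_1,\dots,v_n$. Among the coefficients of $\lambda,\dots,\lambda^n$ in
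$$f(\lambda v_1+\dots+\lambda^nv_n),$$
the first nonzero one, if there is one, is positive.

These coefficients $a_1,\dots,a_n$ are the Neustadt derivatives of [7]. The variational set $F(R_-;0,a_1,\dots,a_{n-1})$ of that paper equals $R_-$ if $a_1=\dots=a_{n-1}=0$. Otherwise it is the whole line or is empty, according as the first nonzero $a_j$ is negative or positive. Hence $(C_n)$ is the necessary condition of [7, Theorem 5.2] for an unconstrained problem.

Terms of order greater than $n$ in an arc do not affect $a_1,\dots,a_n$. Therefore $(C_n)$ fails if and only if some analytic arc $\gamma$ with $\gamma(0)=0$ satisfies
$$f(\gamma(\lambda))=-\alpha\lambda^j+O(\lambda^{j+1}),\qquad \alpha>0,\quad j\le n. \tag{2.1}$$
In particular, $(C_{n+1})$ implies $(C_n)$.

Fix $m,p,d$. Let $c$ be the vector of coefficients of an admissible polynomial of degree at most $d$, and write $J_c$ for the functional (1.1). We identify the constant functions in $X$ with $\mathbb R^{m-p}$. For $u\in X$, let $\kappa(u)\in\mathbb R^{m-p}$ be the vector of the mean values of $u_{p+1},\dots,u_m$.

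The next proposition is the classical reduction (cf. [17], [2]), together with a statement about its coefficients.

**PROPOSITION 2.1.** *For every $c_0$ there is an analytic map $y(c,\kappa)$ from a neighborhood of $(c_0,0)$ into $X$, with $y(c,0)=0$ and $\kappa(y)=0$, such that the function*
$$h(c,\kappa)=J_c(\kappa+y(c,\kappa))$$
*has the following properties.*

(i) *The derivative $J_c'(\kappa+y(c,\kappa))$ vanishes on all $\eta\in X$ with $\kappa(\eta)=0$.*

(ii) *For each $c$ near $c_0$, we have $J_c(u)\ge h(c,\kappa(u))$ for all $u$ in a neighborhood of $0$ in $X$.*

(iii) *Every Taylor coefficient of $h(c,\cdot)$ at $0$ is $\pi$ times a polynomial in $c$ with rational coefficients. This polynomial is independent of $c_0$ and can be computed.*

**PROOF.** Let $Y$ be the space of those $\eta\in H^1(D;\mathbb R^m)$ whose first $p$ components vanish on $\partial D$ and whose other components have mean zero. By Poincaré's inequality, $\|\nabla\eta\|$ is an equivalent norm on $Y$. Define $G(f,g)\in Y$ by
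$$\int_D\nabla G(f,g)\cdot\nabla\eta=\int_D(f\cdot\eta+g\cdot\nabla\eta)\qquad\text{for all }\eta\in Y.$$
For the first $p$ components this is the Dirichlet problem for $-\Delta y=f-\operatorname{div}g$. For the others it is the Neumann problem
$$-\Delta y=f-\operatorname{mean}f-\operatorname{div}g\ \text{ in }D,\qquad \partial y/\partial\nu=g\cdot x\ \text{ on }\partial D.$$
By elliptic regularity [19, Chapter 5], $G$ is bounded from $H^2\times H^2$ into $Y\cap H^3$.

In two dimensions $H^2$ is a Banach algebra and $H^3\subset C^1(\overline D)$. Hence the left-hand side of
$$y+\tfrac12G\big(P_u(x,\kappa+y,\nabla y),\,P_\xi(x,\kappa+y,\nabla y)\big)=0 \tag{2.2}$$
is a continuous polynomial map of $(c,\kappa,y)$, with $y\in Y\cap H^3$. Since $P$ is admissible, this map vanishes at $(c,0,0)$, and its derivative in $y$ there is the identity. The analytic implicit function theorem gives $y(c,\kappa)$, and (2.2) gives (i).

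(ii) Write $u=\kappa+y(c,\kappa)+\eta$ with $\kappa=\kappa(u)$, so that $\eta\in Y$. On the segment from $\kappa+y$ to $u$, the second derivatives of $P$ in $(u,\xi)$ are uniformly $O(\|u\|_{C^1})$. By (i), Taylor's formula and Poincaré's inequality,
$$J_c(u)\ge h(c,\kappa)+\big(1-O(\|u\|_{C^1})\big)\|\nabla\eta\|^2.$$

(iii) We first show that $G$ maps polynomials with rational coefficients effectively to such polynomials. The map $f\mapsto\Delta((1-|x|^2)f)$ is injective on the polynomials of degree at most $k$, by the maximum principle. It is therefore bijective, also over $\mathbb Q$. This settles the Dirichlet problem.

For the Neumann problem, note that the mean of a monomial over $D$ is rational, and subtract the Dirichlet solution with the same right-hand side. The remaining boundary datum is the restriction of a rational harmonic polynomial $\sum_k H_k$, with $H_k$ homogeneous of degree $k$. The compatibility condition gives $H_0=0$. The required harmonic correction is $\sum_{k\ge1}H_k/k$ plus a rational constant.

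All terms of $P_u$ and $P_\xi$ have degree at least two in $(u,\xi)$. So (2.2) expresses the part of $y$ of degree $n$ in $\kappa$ through the parts of lower degree. By induction, every Taylor coefficient of $y(c,\cdot)$ is a computable polynomial in $(c,x)$ over $\mathbb Q$. Substituting in $J_c$ and integrating gives (iii). □

**PROPOSITION 2.2.**

(i) *The point $0$ is a weak local minimizer of $J_c$ if and only if it is a local minimizer of $h(c,\cdot)$.*

(ii) *$J_c$ satisfies $(C_n)$ if and only if $h(c,\cdot)$ does.*

(iii) *The set of $c$ for which $J_c$ satisfies $(C_n)$ is semialgebraic. A description of it over $\mathbb Q$ can be computed from $m,p,d,n$.*

**PROOF.** (i) follows from the definition of $h$ and Proposition 2.1 (ii).

(ii) If an arc $\kappa(\lambda)$ satisfies (2.1) for $h(c,\cdot)$, then $\kappa(\lambda)+y(c,\kappa(\lambda))$ satisfies it for $J_c$. Conversely, suppose that $\gamma$ satisfies (2.1) for $J_c$. Then
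$$h(c,\kappa(\gamma(\lambda)))\le-\tfrac12\alpha\lambda^j$$
for small $\lambda>0$. The left-hand side therefore has order at most $j$ and a negative leading coefficient.

(iii) By (ii) and Proposition 2.1 (iii), the condition is a computable first-order formula over the ordered field $\mathbb R$ with rational coefficients. Apply Tarski's elimination of quantifiers [18]. □

## 3. Finite Termination of the Higher-order Conditions

The curve selection lemma and Proposition 2.2 show that the conditions $(C_n)$, taken together, are sufficient. To obtain an order independent of $c$, we need a version of that lemma with parameters.

We use two facts about globally subanalytic sets.

**(S1)** These sets form an o-minimal structure. It contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, is closed under first-order definitions, and has definable choice [6].

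**(S2)** Let $g:A\times(0,1)\to\mathbb R$ be bounded and globally subanalytic. Then there are integers $\nu,N\ge1$ with the following property. For every $c\in A$, the function $g(c,\lambda^\nu)$ is given for small $\lambda>0$ by a convergent power series, which is zero or has order at most $N$.

The second fact is Puiseux's theorem with parameters (cf. [13]). It follows from the preparation theorem of [10], which splits the domain into finitely many cells on each of which
$$g=a(c)\,|t-\theta(c)|^{r}\,V.$$
Here $V$ is an analytic function of finitely many bounded quantities $a_i(c)|t-\theta(c)|^{r_i}$, defined and nonzero near the closure of their range, and $r,r_i$ are rational. For fixed $c$, one cell contains $(c,t)$ for all small $t>0$. If $\theta(c)\ne0$, then $g(c,\cdot)$ is analytic at $0$ and is zero or has order $0$. If $\theta(c)=0$, boundedness excludes negative powers of $t$. It suffices to take for $\nu$ a common denominator of all the exponents.

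**PROPOSITION 3.1.** *Let $h(c,\kappa)$ be analytic near the box $|c|_\infty,|\kappa|_\infty\le\varepsilon$, with $h(c,0)=0$. Then there is an integer $N$ such that, for every $c$ with $|c|_\infty\le\varepsilon$, the condition $(C_N)$ for $h(c,\cdot)$ implies that $0$ is a local minimizer of $h(c,\cdot)$.*

**PROOF.** Let $A$ be the set of $c$ in the box for which $0$ is not a local minimizer. Thus $c\in A$ if and only if for every $t\in(0,1)$ there is a $\kappa$ with $|\kappa|_\infty<\varepsilon t$ and $h(c,\kappa)<0$. By (S1), $A$ is globally subanalytic, and such a $\kappa$ can be chosen as a globally subanalytic function $\gamma(c,t)$.

Apply (S2), with a common $\nu$, to the components of $\gamma$ and to $h(c,\gamma(c,t))$. For each $c\in A$, the map $\lambda\mapsto\gamma(c,\lambda^\nu)$ extends to an analytic arc through $0$. Along this arc $h(c,\cdot)$ is negative for small $\lambda>0$, and its order is at most a number $N$ independent of $c$. Hence $(C_N)$ fails. □

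**THEOREM 3.1** (*Finite termination*). *For all $m$ and $d$ there is an integer $N\ge1$ with the following property. For every problem (1.1) with at most $m$ unknown functions and an admissible real polynomial of degree at most $d$, the point $0$ is a weak local minimizer if and only if $J$ satisfies $(C_N)$.*

**PROOF.** Necessity is clear. There are finitely many choices of the number of unknown functions and of $p$, so we may fix both.

Take $c_0=0$ in Proposition 2.1. Propositions 3.1 and 2.2 give an $N$ that works whenever $|c|_\infty\le\varepsilon$. For an arbitrary admissible $P$ and $t>0$, put
$$P_t(x,u,\xi)=t^{-2}P(x,tu,t\xi). \tag{3.1}$$
The corresponding functional is $t^{-2}J(tu)$. This change affects neither local minimality nor any $(C_n)$. Since $P$ is admissible, the coefficients of $P_t$ tend to zero with $t$. So the same $N$ works for $P$. □

**DEFINITION 3.1.** We denote by $N(m,d)$ the least integer $N$ for which Theorem 3.1 holds.

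**REMARK 3.1.** For fixed $m,p,d$, weak local minimality is thus equivalent to a finite Boolean combination of polynomial inequalities over $\mathbb Q$ in the coefficients of $P$. The proof gives no estimate of $N(m,d)$. We shall see that no proof can give a computable one.

## 4. Representation of Counter Machines by Disc Polynomials

In this section we construct a linear elliptic system whose solution, expanded in a parameter, lists the successive configurations of a machine.

Put $z=x_1+ix_2$, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Let $\Pi=\mathbb C[z,\bar z]$.

**DEFINITION 4.1.** Define $Z_{a,b},W_{a,b}\in\Pi$ by
$$\frac1{1-zs-\bar zt+st}=\sum_{a,b\ge0}Z_{a,b}\,s^at^b,\qquad -\log(1-zs-\bar zt+st)=\sum_{a,b\ge0}W_{a,b}\,s^at^b.$$
We put $Z_{a,b}=0$ if an index is negative.

The $Z_{a,b}$ are the classical disc polynomials of Zernike. We prove the few properties that we need.

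**PROPOSITION 4.1.**

(i) *The $Z_{a,b}$ with $a,b\ge0$ and $a+b\le k$ form a basis of the polynomials of degree at most $k$. Moreover $Z_{a,0}=z^a$ and $\overline{Z_{a,b}}=Z_{b,a}$.*

(ii) *For $(a,b)\ne(0,0)$,*
$$Z_{a,b}+Z_{a-1,b-1}=zZ_{a-1,b}+\bar zZ_{a,b-1}.$$

(iii) *$\partial W_{a,b}=Z_{a-1,b}$ and $\bar\partial W_{a,b}=Z_{a,b-1}$.*

(iv) *If $a,b\ge1$, then $W_{a,b}=0$ on $\partial D$. If $b\ge1$, then $W_{0,b}=\bar z^b/b$.*

**PROOF.** Expanding the geometric series shows that $Z_{a,b}$ equals $\binom{a+b}{a}z^a\bar z^b$ plus terms of lower degree. This gives the basis. The rest of (i) follows by putting $t=0$ and by symmetry.

For (ii), multiply the first generating function by its denominator. For (iii), differentiate the second one. For (iv), note that when $|z|=1$,
$$1-zs-\bar zt+st=(1-zs)(1-\bar zt),$$
so that the logarithm has no mixed terms. The last formula follows by putting $s=0$. □

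We use four *elementary operators* on $\Pi$, all of them real-linear: the identity $I$, complex conjugation $K$, multiplication by $z$, and the complex-linear operator $S$ given by
$$SZ_{a,b}=Z_{a-1,b+1}\qquad(a,b\ge0).$$
The operator $S$ is the Beurling transform compressed to the disc, but we shall use only this definition.

Multiplication by $\bar z$ is $KzK$. Put
$$S'=KSK,\qquad H=zS+\bar z,\qquad H'=z+\bar zS'.$$
By Proposition 4.1 (i) and (ii), for all $a,b\ge0$,
$$S'Z_{a,b}=Z_{a+1,b-1},\qquad HZ_{a,b}=Z_{a,b+1}+Z_{a-1,b},\qquad H'Z_{a,b}=Z_{a+1,b}+Z_{a,b-1}. \tag{4.1}$$

We wish to use the indices $a,b$ as counters. The shifts $S,S'$ preserve $a+b$, while $H,H'$ change it in both directions at once. The unwanted term can be cancelled if a neighboring polynomial is carried along. We therefore represent the counter values $(a,b)$ by the pair
$$e_{a,b}=(Z_{a,b},Z_{a+1,b})\in\Pi^2\qquad(a,b\ge0).$$

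**PROPOSITION 4.2.** *Define operators on $\Pi^2$ by*
$$\begin{aligned}A_1(f,g)&=(g,\ H'g-S'f),&\qquad B_1(f,g)&=(Hf-Sg,\ S'Sf),\\ A_2(f,g)&=(Sg,\ Hg-f),& B_2(f,g)&=(H'f-g,\ S'f).\end{aligned}$$
*Then, for all $a,b\ge0$:*

(i) *$A_1e_{a,b}=e_{a+1,b}$ and $A_2e_{a,b}=e_{a,b+1}$.*

(ii) *$B_1e_{a,b}=e_{a-1,b}$ if $a\ge1$, and $B_1e_{0,b}=0$. Likewise $B_2e_{a,b}=e_{a,b-1}$ if $b\ge1$, and $B_2e_{a,0}=0$.*

(iii) *$(I-A_iB_i)e_{a,b}$ equals $e_{a,b}$ if the $i$-th index is zero, and equals $0$ otherwise.*

**PROOF.** Let $(f,g)=e_{a,b}$. By (4.1),
$$\begin{aligned}H'g-S'f&=Z_{a+2,b},&\qquad Hg-f&=Z_{a+1,b+1},\\ Hf-Sg&=Z_{a-1,b},& H'f-g&=Z_{a,b-1}.\end{aligned}$$
Also $Sg=Z_{a,b+1}$ and $S'f=Z_{a+1,b-1}$. Finally, $S'Sf$ equals $f$ if $a\ge1$ and equals $0$ if $a=0$. These formulae give (i) and (ii), and (iii) follows from them. □

A *two-counter machine* has finitely many states, among them an initial state and a halting state, and two counters with values in $\{0,1,2,\dots\}$. Each state other than the halting state carries one instruction of the following kinds:

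- add $1$ to counter $i$ and go to state $j'$;
- if counter $i$ is positive, subtract $1$ from it and go to state $j'$; otherwise go to state $j''$.

*On input $n$* the machine starts in the initial state with the counters $(n,0)$.

**PROPOSITION 4.3.** *There are absolute integer constants $\ell\ge2$ and $C_0$ with the following property. From a machine with $k$ states one can compute an integer $r\le C_0k$, an index $*\in\{1,\dots,r\}$, and an $r\times r$ matrix $M$ whose entries are integer combinations of $I,K,z,S$, such that for*
$$\sigma=(z^n,z^{n+1},0,\dots,0)\in\Pi^r$$
*the following statements hold.*

(i) *If the machine does not halt on input $n$, then $(M^t\sigma)_*=0$ for all $t\ge0$.*

(ii) *If it halts after $T$ steps with the counters $(a,b)$, then $(M^t\sigma)_*$ equals $Z_{a,b}$ for $t=\ell T$ and equals $0$ for all other $t$.*

**PROOF.** Number the states so that the initial state comes first. Represent the configuration $(j;a,b)$ by the vector of $(\Pi^2)^k$ with $e_{a,b}$ in block $j$ and zeros elsewhere.

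Define a block matrix $R$ column by column. If state $j$ carries an addition, column $j$ has $A_i$ in row $j'$. If it carries a conditional subtraction, the column has $B_i$ in row $j'$ and $I-A_iB_i$ in row $j''$; these entries are added if $j'=j''$. The column of the halting state is zero. By Proposition 4.2, $R$ maps each non-halting configuration to its successor, and it maps each halting configuration to zero.

Expand the scalar entries of $R$ into terms $\gamma\,O_\ell\cdots O_1$, where $\gamma$ is an integer and the $O_i$ are elementary operators. Only finitely many different blocks can occur. Hence there are $O(k)$ terms, and after inserting factors $I$ they all have the same length $\ell\ge2$, independent of the machine.

For each term leading from coordinate $j$ to coordinate $i$, introduce $\ell-1$ new coordinates, arranged in a path from $j$ to $i$. Label its successive edges $O_1,\dots,O_{\ell-1},\gamma O_\ell$. Let $M$ be the matrix of all these edges.

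If $f$ is supported on the old coordinates, then $M^tf$ is supported on the new ones for $0<t<\ell$, and $M^\ell f=Rf$. It remains to take for $*$ the first coordinate of the halting block. □

The operator $S$ is not local. We now express it through first derivatives of auxiliary functions.

Consider pairs $U=(\varphi,\psi)$ with $\varphi,\psi\in C^1(\overline D;\mathbb C^r)$ and $\varphi=0$ on $\partial D$. Put
$$F(U)=\bar\partial(\varphi+\psi),\qquad E(U)=\partial(\varphi-\psi).$$
Let $L(U)$ be obtained from the expression $Mf$ by the substitutions
$$f_j\mapsto F_j(U),\qquad Kf_j\mapsto\overline{F_j(U)},\qquad zf_j\mapsto zF_j(U),\qquad Sf_j\mapsto2\partial\varphi_j.$$
Thus $L(U)$ is real-linear in $\nabla U$, and its coefficients are rational polynomials in $x$ of degree at most one. In particular, $|L(U)|\le C|\nabla U|$ pointwise. From now on, $C$ denotes positive constants that may depend on the machine and on $n$.

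**PROPOSITION 4.4.**

(i) *Every such pair satisfies*
$$2\|F(U)\|^2+2\|E(U)\|^2=\|\nabla U\|^2. \tag{4.2}$$

(ii) *For small real $\lambda$ there is such a pair $V_\lambda$, analytic in $\lambda$ with values in $C^1$, for which*
$$F(V_\lambda)=\lambda L(V_\lambda)+\sigma,\qquad E(V_\lambda)=0, \tag{4.3}$$
$$F(V_\lambda)=\sum_{t\ge0}\lambda^tM^t\sigma. \tag{4.4}$$

**PROOF.** (i) For each component,
$$2|\bar\partial(\varphi+\psi)|^2+2|\partial(\varphi-\psi)|^2=|\nabla\varphi|^2+|\nabla\psi|^2+4\operatorname{Re}\big(\bar\partial\varphi\,\partial\bar\psi-\partial\varphi\,\bar\partial\bar\psi\big).$$
The last bracket is a constant multiple of the Jacobian of $(\varphi,\bar\psi)$. Since $\varphi=0$ on $\partial D$, its integral vanishes by Stokes' theorem, first for smooth $\psi$ and then by approximation.

(ii) Define a complex-linear map $f\mapsto U[f]=(\varphi,\psi)$ on $\Pi$ by
$$U[Z_{a,b}]=\big(\tfrac12W_{a,b+1},\tfrac12W_{a,b+1}\big)\quad(a\ge1),\qquad U[Z_{0,b}]=(0,W_{0,b+1}).$$
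By Proposition 4.1 (iii) and (iv), we have $\varphi=0$ on $\partial D$, $\psi(0)=\varphi(0)$, and
$$\bar\partial(\varphi+\psi)=f,\qquad\partial(\varphi-\psi)=0,\qquad2\partial\varphi=Sf.$$
Applying this map componentwise to $f\in\Pi^r$, we obtain
$$F(U[f])=f,\qquad E(U[f])=0,\qquad L(U[f])=Mf. \tag{4.5}$$
Put
$$V_\lambda=\sum_{t\ge0}\lambda^t\,U[M^t\sigma]. \tag{4.6}$$
If this series converges in $C^1$, then (4.3) and (4.4) follow from (4.5).

By (4.2) and (4.5), $\|\nabla U[f]\|=\sqrt2\|f\|$, and hence $\|Mf\|\le C\|f\|$. The matrix $M$ raises degrees by at most one. So $\nabla U[M^t\sigma]$ is a polynomial of degree at most $n+1+t$, and its $L^2$ norm is at most $C^{t+1}$.

Markov's inequality implies $\|f\|_\infty\le C(j+1)^2\|f\|$ for polynomials of degree at most $j$ on $D$. Also $\|U[f]\|_\infty\le C\|\nabla U[f]\|_\infty$, because $\varphi=0$ on $\partial D$ and $\psi(0)=\varphi(0)$. The $C^1$ norms of the coefficients in (4.6) therefore grow at most exponentially. □

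## 5. Undecidability of Local Optimality

In this section we construct a problem of the form (1.1) from a machine. Its functional penalizes the failure of (4.3), suitably scaled, and rewards a nonzero value of the halting coordinate. The parameter $\lambda$ is replaced by one more unknown function.

Fix a machine and an input $n$. Let $u=(U,w)$, where $U=(\varphi,\psi)$ is as in Section 4 and $w\in C^1(\overline D;\mathbb R)$. After separating real and imaginary parts, we have $u\in X$ with $m=4r+1$ and $p=2r$. Define
$$J(u)=\|\nabla w\|^2+2\|F(U)-wL(U)-w^2\sigma\|^2+2\|E(U)\|^2-\int_Dw^2|F_*(U)|^2\,dx. \tag{5.1}$$
By (4.2), this is the functional (1.1) with
$$P=-4\operatorname{Re}\langle F,\,wL+w^2\sigma\rangle+2|wL+w^2\sigma|^2-w^2|F_*|^2.$$
All terms of $P$ have degree three or four in $(u,\nabla u)$, and the total degree is at most $2n+6$. The coefficients are rational and can be computed from the machine and $n$. They become integers under the change (3.1) with a suitable positive integer $t$.

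**THEOREM 5.1.** *Let $J$ be given by (5.1).*

(i) *If the machine does not halt on input $n$, then $0$ is a strong local minimizer of $J$.*

(ii) *If it halts after $T$ steps, then $0$ is not a weak local minimizer, and $J$ satisfies $(C_j)$ if and only if $j<2\ell T+6$.*

**PROOF.** Let $\delta>0$ be small, and let $u=(U,w)\in X$ satisfy $\|w\|_\infty\le\delta$. The constants below are independent of $u$ and $\delta$. Let $\lambda$ be the mean of $w$, so that $|\lambda|\le\delta$. Put
$$v=w-\lambda,\qquad\widetilde U=U-\lambda^2V_\lambda,\qquad\rho=F(U)-wL(U)-w^2\sigma,$$
$$\Lambda=\|\nabla w\|^2+2\|\rho\|^2+2\|E(U)\|^2.$$
By (4.3),
$$F(\widetilde U)=\rho+wL(\widetilde U)+v\big(\lambda^2L(V_\lambda)+(w+\lambda)\sigma\big),\qquad E(\widetilde U)=E(U).$$
The factor multiplying $v$ is uniformly bounded, and $\|v\|^2\le C\Lambda$ by Poincaré's inequality. Hence (4.2) gives
$$\|\nabla\widetilde U\|\le C\Lambda^{1/2}+C\delta\|\nabla\widetilde U\|.$$
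For small $\delta$ it follows that
$$\|\nabla\widetilde U\|^2\le C\Lambda. \tag{5.2}$$

Put $f_\lambda=\lambda^2F_*(V_\lambda)$. Then $F_*(U)=F_*(\widetilde U)+f_\lambda$ and $\|f_\lambda\|_\infty\le C\delta^2$. Since $\int_Dw^2=\pi\lambda^2+\|v\|^2$, the estimate (5.2) yields
$$\begin{aligned}\int_Dw^2|F_*(U)|^2&\le2\delta^2\|F_*(\widetilde U)\|^2+2\|f_\lambda\|_\infty^2\big(\pi\lambda^2+\|v\|^2\big)\\&\le C\delta^2\Lambda+2\pi\lambda^2\|f_\lambda\|_\infty^2.\end{aligned}$$
Now $J(u)=\Lambda-\int_Dw^2|F_*(U)|^2$. Choosing $\delta$ with $C\delta^2\le1$, we obtain
$$J(u)\ge-2\pi\lambda^2\|f_\lambda\|_\infty^2\qquad\text{whenever }\|w\|_\infty\le\delta. \tag{5.3}$$

(i) If the machine does not halt, then $f_\lambda=0$ by (4.4) and Proposition 4.3. Hence (5.3) gives $J(u)\ge0$.

(ii) If it halts after $T$ steps with the counters $(a,b)$, then $f_\lambda=\lambda^{\ell T+2}Z_{a,b}$. Put $j_0=2\ell T+6$. Then (5.3) becomes
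$$J(u)\ge-C\lambda^{j_0}. \tag{5.4}$$
Along any analytic arc $u(s)$ through $0$, the mean of $w$ is $O(s)$. So (5.4) excludes (2.1) with $j<j_0$.

On the other hand, $\Lambda$ vanishes along the analytic arc $\lambda\mapsto(\lambda^2V_\lambda,\lambda)$. Therefore
$$J(\lambda^2V_\lambda,\lambda)=-\lambda^{j_0}\|Z_{a,b}\|^2. \tag{5.5}$$
Since $Z_{a,b}\ne0$, the condition $(C_{j_0})$ fails, and $0$ is not a weak local minimizer. □

We now use Minsky's theorem [11, Chapter 14]. For every partial computable function $g$ there is a two-counter machine which halts on input $2^e$ exactly when $g(e)$ is defined, and which then holds $2^{g(e)}$ in its first counter.

It follows that one fixed machine has a complete recursively enumerable set of halting inputs. By prefixing instructions that load the input, we see that the set of machines halting on input $0$ is complete as well.

**THEOREM 5.2** (*Undecidability*). *Consider the problems (1.1) with admissible polynomials having integer coefficients. The set of those for which $0$ is a weak local minimizer is $\Pi^0_1$-complete. Neither weak nor strong local minimality of $0$ is decidable, even within one of the following classes:*

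(i) *$P$ has total degree at most $6$, and $m$ is arbitrary;*

(ii) *$m$ is a certain absolute constant $m_0$, and $P$ has degree at most $4$ in $(u,\nabla u)$ and arbitrary degree in $x$.*

**PROOF.** By Theorem 3.1, weak local minimality is equivalent to the validity of all the conditions $(C_j)$. These are decidable, uniformly in $j$ and in the problem, by Proposition 2.2 (iii). Hence the set in question is $\Pi^0_1$.

By Theorem 5.1, the point $0$ is a local minimizer of (5.1), in either sense, if and only if the machine does not halt. Taking all machines with input $0$ proves $\Pi^0_1$-hardness and (i). Taking the fixed machine above with all inputs proves (ii), because $r$ does not depend on $n$. □

Let $\beta(k)$ be the largest number of steps made by a two-counter machine that has at most $k$ states and halts on input $0$.

**THEOREM 5.3** (*Growth of the required order*).

(i) *For $k\ge1$ and $m\ge4C_0k+1$,*
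$$N(m,6)\ge2\ell\beta(k)+6.$$
*Consequently, for every computable function $g:\mathbb N\to\mathbb N$, we have $N(m,6)>g(m)$ for all sufficiently large $m$.*

(ii) *The function $d\mapsto N(m_0,d)$ has no computable upper bound.*

(iii) *The function $N$ is Turing equivalent to the halting problem.*

**PROOF.** Suppose that a machine halts after $T$ steps on input $n$. The functional (5.1) satisfies $(C_{2\ell T+5})$, although $0$ is not a local minimizer. Hence
$$N(4r+1,\,2n+6)\ge2\ell T+6. \tag{5.6}$$

(i) Take $n=0$ in (5.6). The inequality follows because $N$ is nondecreasing in $m$.

The function $\beta$ eventually exceeds every computable function, by Radó's argument [16]. Indeed, let $g$ be computable and increasing. A machine with $O(e)$ states can load $2^e$ by repeated doubling and then compute $2^{g(e^2)}$. This takes more than $g(e^2)$ steps. With $e=\lceil\sqrt k\,\rceil$ we obtain $\beta(k)>g(k)$ for large $k$. Applying this to $k\mapsto\max\{g(m)\mid m\le4C_0(k+1)\}+k$, for an arbitrary computable $g$, gives the second assertion.

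(ii) By (5.6), a computable bound would bound the halting time of the fixed machine by a computable function of its input. Its set of halting inputs would then be decidable.

(iii) By (5.6), halting can be decided if $N$ is known. Conversely, $j\ge N(m,d)$ holds if and only if, for every $i\ge j$, the condition $(C_j)$ implies $(C_i)$ throughout the class of Theorem 3.1. For each $i$ this implication is decidable, by Proposition 2.2 (iii) and Tarski's theorem. An oracle for the halting problem therefore decides whether $j\ge N(m,d)$. □

**COROLLARY 5.1.** *One can construct a problem (1.1), with an admissible integer polynomial of degree at most $6$, for which $0$ is a local minimizer if and only if the set theory ZFC is consistent.*

**PROOF.** Apply Theorem 5.1 to a machine that, on input $0$, searches for a proof of a contradiction in ZFC. □

**REMARK 5.1.** Undecidability passes to the cylinders $D\times(0,1)^k$. Integrate (5.1) over the new variables $x'$, add the integral of $|\nabla_{x'}u|^2$, and impose $\varphi=0$ on $\partial D\times(0,1)^k$. The estimate (5.3) applies on every slice, and the arc in (5.5) can be taken independent of $x'$.

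**REMARK 5.2.** We have not tried to make $m_0$ small. The construction needs both the fixed components $\varphi$ and the free components $\psi$. It does not settle the cases of a single unknown function, of a single independent variable, or of boundary values that are all free.

## 6. Gradient Inequalities and Nonlinear Tchebycheff Approximation

In this section we give two applications of the construction. The first concerns the Łojasiewicz–Simon inequality [17], in the form
$$|J(u)|^{1-\theta}\le C\,\|J'(u)\|_*\qquad\text{for all }u\text{ near }0\text{ in }X. \tag{6.1}$$
Here $\|\cdot\|_*$ is the norm dual to that of $H^1$. For a polynomial in finitely many variables, D'Acunto and Kurdyka [4] gave an explicit valid exponent in terms of the degree and the number of variables. No such result is possible for (1.1).

**THEOREM 6.1.** *There is no algorithm which, given a problem (1.1) with an admissible integer polynomial of degree at most $6$, produces a rational number $\theta>0$ for which (6.1) holds.*

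**PROOF.** The change (3.1) preserves the valid exponents, so we may work with (5.1) for input $0$. Suppose that the machine halts after $T$ steps, and put $j_0=2\ell T+6$.

Adding a constant to $\psi$ changes neither $J$ nor equation (2.2). Hence the reduced function $h$ depends only on the mean $\lambda$ of $w$. By (5.4), (5.5) and Proposition 2.1 (ii),
$$-C\lambda^{j_0}\le h(\lambda)\le-\|Z_{a,b}\|^2\lambda^{j_0}$$
for small $\lambda$. Thus $h$ has a zero of order exactly $j_0$.

At the points $u=\kappa+y(c,\kappa)$, Proposition 2.1 (i) shows that $J'(u)\eta$ equals $h'(\lambda)$ times the mean of the last component of $\eta$. Therefore (6.1) implies
$$|\lambda|^{j_0(1-\theta)}\le C|\lambda|^{j_0-1}$$
for small $\lambda$, and so $\theta\le1/j_0$.

A valid exponent thus gives $T\le1/\theta$ whenever the machine halts. An algorithm producing one would decide the halting problem. □

The second application concerns the problem treated in [7, Section 7],
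$$\text{minimize}\quad\|\Phi(\mu)-b\|_\infty. \tag{6.2}$$
We consider families $\Phi$ defined by solutions of a linear boundary value problem. One real parameter $\mu$ is enough to make the problem undecidable.

Given a machine with input $0$, consider the elliptic system
$$\bar\partial(\varphi+\psi)=\mu L(\varphi,\psi)+\sigma,\qquad\partial(\varphi-\psi)=0\quad\text{in }D,\qquad\varphi=0\quad\text{on }\partial D. \tag{6.3}$$
Its coefficients are rational polynomials, affine in $x$ and in $\mu$ separately. For small $\mu$ it has the solution $V_\mu$. By (4.2), the difference $U$ of two $C^1$ solutions satisfies $\|\nabla U\|\le C|\mu|\,\|\nabla U\|$. Hence $\varphi=\varphi(\mu)$ is unique for small $\mu$. Put
$$\Phi(\mu)=\mu|z|^2+\operatorname{Re}\varphi_*(\mu),\qquad b=|z|^2-1.$$
Then $\Phi$ is an analytic curve in $C(\overline D)$.

**THEOREM 6.2.** *No algorithm decides, from the coefficients of (6.3), whether $\mu=0$ is a local minimum solution of (6.2).*

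**PROOF.** Modify the given machine so that, before halting, it clears both counters and then adds $1$ to the first. This does not affect whether it halts.

Suppose that it halts after $T$ steps. By (4.6), Proposition 4.3 and the formula $W_{1,1}=|z|^2-1$,
$$\varphi_*(\mu)=\tfrac12\mu^{\ell T}(|z|^2-1).$$
Hence
$$\Phi(\mu)-b=\mu|z|^2+\big(1-\tfrac12\mu^{\ell T}\big)(1-|z|^2).$$
For small $\mu$ its maximum norm is $1-\frac12\mu^{\ell T}$. So $0$ is not a local minimum solution, although the derivatives of the error of orders $1,\dots,\ell T-1$ vanish there.

If the machine does not halt, then $\varphi_*(\mu)=0$. The error equals $1$ for all small $\mu$, and $0$ is a local minimum solution. □
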